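# Maximal Meaningful Events Beyond Segments: Sharp Bounds on Number and Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desolneux, Moisan and Morel introduced maximal meaningful events to avoid detecting one structure many times, and argued that maximal segments on a line are disjoint. We determine how much of this survives for two-dimensional shapes. We use the exact binomial number of false alarms, with fixed parameters and a large image size $N$. In the worst case, the number of maximal meaningful axis-parallel rectangles of height at most $h$ through one pixel has order $h^2$. Some images have $cN^2$ maximal meaningful rectangles that all nearly coincide. This order is optimal, since their number never exceeds 72 times the number of pixels they cover. The worst-case number is also $\Theta(N^2)$ for axis-parallel squares, and it is $\exp\Theta(N^{2/3})$ for convex sets. For axis-parallel boxes in dimension three it lies between $cN^{10/3}$ and $24N^4$, so it exceeds the number of voxels.

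**Keywords:** alignment, maximality, Gestalt, number of false alarms, lower bound

## 1. Introduction

A detector that tests all the shapes of a family finds each structure many times, because a small deformation of a very unlikely event is still unlikely. Desolneux, Moisan and Morel (2000) raise this difficulty for a black square in a binary image, a shape which they also consider as a convex set. Their remedy is to keep the *maximal* events: those that no part beats and that no larger event matches. They develop it for alignments. Assuming a conjecture on binomial tails, they show that maximal segments on a line are disjoint, and they ask to which other Gestalt qualities their notions apply.

The positive results known to us are one-dimensional. Desolneux et al. (2003) prove that maximal intervals do not meet when the binomial tail is replaced by its large deviation estimate. Ruzzo and Tompa (1999) obtain disjoint maximal subsequences for additive scores. Later alignment detectors, however, test rectangles (see Grompone von Gioi et al., 2010). Redundant detections are commonly removed by an exclusion principle, which imposes disjointness (see Desolneux et al., 2008). We know of no earlier estimate of what maximality achieves in the plane.

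The closest geometric result concerns maximal *empty* rectangles. Naamad, Lee and Hsu (1984) obtain quadratically many of them by letting two opposite corners slide along two staircases. We borrow this picture, but it does not give an example by itself. A large black rectangle becomes more meaningful when we add a row containing a few white pixels. Moreover, meaningfulness depends nonlinearly on area, which couples the two corners. Our construction cancels this coupling to within a bounded number of pixels.

*Example and Discussion.* Draw a black cross with bars of width $n$ on a white background. Every square of side $n+t$ that contains the central $n\times n$ square has exactly $t^2$ white pixels. The best size is therefore attained at many positions, and none of these masks another (Section 6.1). Rectangles can escape this example by stretching along a bar, so one might hope that their extra freedom restores uniqueness. Our main result is that it does not.

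The table gives the worst-case number of maximal $\varepsilon$-meaningful events. The probability $p\in(0,1)$ and the threshold $\varepsilon>0$ are fixed, and $N\to\infty$. Squares, rectangles and boxes are axis-parallel throughout the paper.

| Family | Number of tests | Maximal meaningful events |
|---|---|---|
| rectangles | $\Theta(N^4)$ | $\Theta(N^2)$ |
| squares | $\Theta(N^3)$ | $\Theta(N^2)$ |
| convex sets | $\exp\Theta(N^{2/3})$ | $\exp\Theta(N^{2/3})$ |
| boxes in dimension 3 | $\Theta(N^6)$ | between $cN^{10/3}$ and $24N^4$ |

Each lower bound is attained by events that have a pixel in common. For rectangles of height at most $h$, the largest number through one pixel is $\Theta(h^2)$, uniformly in $1\le h\le N$. This measures how disjointness is lost as an alignment gets thicker.

Section 2 gives the definitions and Section 3 describes the thresholds. Section 4 proves the upper bounds. Section 5 contains the main construction, for rectangles and boxes. Section 6 treats squares and convex sets. A concavity estimate is left to the Appendix.

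## 2. Definition of Maximal Meaningful Events

### 2.1. Number of False Alarms

An image is an $N\times N$ array of black and white pixels, or an $N\times\dots\times N$ array in dimension $d$. We identify pixels with unit cubes. In the background model, pixels are independent and black with probability $p$. For a set $A$ of $l$ pixels, $k$ of which are black, put

$$P(A)=P(k,l)=\sum_{i=k}^{l}\binom li p^i(1-p)^{l-i}.$$

This function decreases with $k$, increases strictly with $l$ when $k\ge1$, and is at least $p^l$.

**Definition 1** (meaningful event). Given a family $\mathcal F$ of shapes, the number of false alarms of $A\in\mathcal F$ is $NF(A)=|\mathcal F|\,P(A)$. We call $A$ *$\varepsilon$-meaningful* if $NF(A)\le\varepsilon$.

*Remark.* For horizontal alignments, "black" means "aligned". Desolneux et al. (2000) compute directions on $2\times2$ windows and sample them at distance two. These windows are disjoint, so every binary pattern arises from a gray-level image.

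### 2.2. Maximality

**Definition 2** (maximal event; Desolneux et al., 2000). A shape $A\in\mathcal F$ is *maximal* if

1. $P(B)\ge P(A)$ for every $B\in\mathcal F$ with $B\subset A$;
2. $P(B)>P(A)$ for every $B\in\mathcal F$ with $B\supsetneq A$.

Two distinct maximal shapes are never nested. Also, a maximal box containing a black pixel stays maximal when the image is enlarged by white pixels, because adding white pixels strictly increases $P$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p$, and "$N$ large" means $N\ge N_0(p,\varepsilon)$.

## 3. Thresholds

Let $\Phi$ be the standard normal distribution function, and put

$$D(r)=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p},\qquad \zeta(k,l)=\operatorname{sign}(k-pl)\sqrt{2lD(k/l)}.$$

Hoeffding's inequality states that $P(k,l)\le e^{-lD(k/l)}$ when $k\ge pl$. We also need a finer estimate.

**Theorem 1** (Zubkov and Serov, 2013). *For $0\le k\le l$, one has $P(k,l)\ge1-\Phi(\zeta(k,l))$. For $2\le k\le l$, one has $P(k,l)\le1-\Phi(\zeta(k-1,l))$.*

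Fix $q\in(p,1)$ and let $v_0=D(q)/D(1)<1$. For $v\ge v_0$, define $g(v)\in(pv,v]$ by

$$vD(g(v)/v)=D(q).$$

Then $g$ is continuous, $g(1)=q$, and $g(v)>qv$ on $[v_0,1)$. Near $1$ it is smooth, with

$$\lambda:=g'(1)=q-\frac{D(q)}{D'(q)}\in(p,q),\qquad \kappa:=-g''(1)=\frac{D(q)^2D''(q)}{D'(q)^3}.$$

Since $\kappa\to0$ as $q\downarrow p$, **we fix $q$ once and for all so that $\kappa<p/4$.**

For $V>0$, let $\alpha_V=1-\Phi(\sqrt{2VD(q)})\le e^{-VD(q)}$. Theorem 1 locates the corresponding threshold to within one pixel:

$$P(k,l)\le\alpha_V\ \Longrightarrow\ l\ge v_0V\ \text{ and }\ k\ge Vg(l/V),\tag{1}$$

$$l\ge v_0V\ \text{ and }\ k\ge Vg(l/V)+1\ \Longrightarrow\ P(k,l)\le\alpha_V.\tag{2}$$

The upper bounds require concavity of the exact threshold. Desolneux et al. (2000, Section 6) proposed this property as a route to their conjecture. We need it only at small levels, where the Appendix proves it.

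**Proposition 1** (concavity at small levels). *There is $\alpha_*=\alpha_*(p)\in(0,1)$ such that, for each $0<\alpha\le\alpha_*$, some concave function $\varphi$ on $[0,\infty)$ has the following properties for integers $0\le k\le l$. If $p^l>\alpha$, then $\varphi(l)=l$. If $p^l\le\alpha$, then $k-\varphi(l)$ has the sign of $\alpha-P(k,l)$.*

## 4. Upper Bounds for Rectangles and Boxes

In this section $N$ is large enough that every $\varepsilon$-meaningful box satisfies $P\le\alpha_*$.

**Proposition 2** (same cross-section). *Two distinct maximal meaningful boxes that have the same projections on all axes but one are disjoint.*

*Proof.* Suppose that two such boxes $A$ and $B$ meet, and that $\alpha=P(A)\ge P(B)$. They are not nested, and $A\cap B$ and $A\cup B$ are boxes. Maximality of $A$ gives $P(A\cap B)\ge\alpha$ and $P(A\cup B)>\alpha$. By Proposition 1,

$$\varphi(l_A)+\varphi(l_B)\le k_A+k_B=k_{A\cap B}+k_{A\cup B}<\varphi(l_{A\cap B})+\varphi(l_{A\cup B}).$$

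But $l_A$ and $l_B$ lie between $l_{A\cap B}$ and $l_{A\cup B}$, and the two pairs have the same sum. This contradicts concavity. ∎

**Theorem 2** (upper bounds). *For $N$ large, every image has the following properties.*

1. *In the plane, a pixel lies in at most $h(h+1)/2$ maximal meaningful rectangles of height at most $h$.*
2. *In the plane, the number of maximal meaningful rectangles is at most 72 times the area of their union.*
3. *In dimension three, there are at most $24N^4$ maximal meaningful boxes.*

*Proof.* (1) By Proposition 2, the rectangles through a pixel have distinct intervals of rows. At most $h(h+1)/2$ intervals of length at most $h$ contain a given row. The same argument applies to widths.

(2) Let $R^\circ$ be the open rectangle concentric with $R$ that has half its width and half its height. The number of maximal meaningful rectangles is the integral, over their union, of

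$$f(x)=\sum_{R:\ x\in R^\circ}\frac4{|R|}.$$

We show that $f\le72$. Fix $x$. Give a rectangle in the sum the class $(i,j)$ if its width lies in $[2^i,2^{i+1})$ and its height in $[2^j,2^{j+1})$. By (1), this class has at most $2\cdot4^{\min(i,j)}$ members, so it contributes at most $8\cdot2^{-|i-j|}$.

Suppose that $R$ has class $(i,j)$ and $R'$ has class $(i-k,j-k)$, with $k\ge3$. Each side of $R'$ is less than a quarter of the corresponding side of $R$. As $R'$ meets $R^\circ$, we get $R'\subsetneq R$, which is impossible. So at most three classes occur for each value of $i-j$, and

$$f(x)\le24\sum_{k\in\mathbb Z}2^{-|k|}=72.$$

(3) Consider the boxes whose longest side is along a given axis and has length in $[2^j,2^{j+1})$. There are at most $(2^{j+1}N)^2$ cross-sections. By Proposition 2, each carries at most $N/2^j$ of these boxes. Summing over $2^j\le N$ and over the three axes gives $24N^4$. ∎

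## 5. Images with Many Maximal Events

We first design a smooth function of the positions of the faces of a box, whose near-maxima fill a ridge of codimension two. We then build a binary image that realizes this function, and cut the ridge into pieces that cannot mask one another.

### 5.1. Ridges

Let $d\ge2$, $x=(a_1,b_1,\dots,a_d,b_d)$ and $v(x)=\prod_i(1+a_i+b_i)$. We write $|\cdot|$ for the sup norm of a vector. We also use the linear coordinates $(y,e)$, where

$$y=(a_1,\dots,a_{d-1},b_2,\dots,b_d),\qquad e=(e_1,e_2)=\Big(\sum_ia_i,\ \sum_ib_i\Big).$$

A set $I$ of the variables $a_i,b_i$ is *admissible* if it contains no pair $\{a_i,b_i\}$. The operator $\partial_I$ differentiates once in each variable of $I$.

Consider a smooth function $w$ near $0$ with two properties:

- **(H1)** $\partial_{a_i}\partial_{b_i}w\equiv0$ for all $i$, and $0<\partial_Iw(0)<1$ for every nonempty admissible $I$.
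- **(H2)** $G:=w-g\circ v$ satisfies $G=-Q(e)+O(|x|^3)$, where $Q$ is a positive definite quadratic form on $\mathbb R^2$.

In particular $w(0)=q$. By the implicit function theorem, for small $y$ the function $G(y,\cdot)$ has a unique maximizer $\gamma(y)$ near $0$. The map $\gamma$ is smooth, and $\gamma(y)=O(|y|^2)$. We call $m(y)=G(y,\gamma(y))=O(|y|^3)$ the *profile* of $w$. Near $0$, there are positive constants $c_1,C_1$ such that

$$-C_1|e-\gamma(y)|^2\le G(y,e)-m(y)\le-c_1|e-\gamma(y)|^2.\tag{3}$$

The basic example is

$$w_0=q+\lambda(v-1)-\frac p4\,(e_1^2+e_2^2).\tag{4}$$

It satisfies (H1), because each $\partial_Iw_0(0)$ equals $\lambda$ or $\lambda-p/2$. It satisfies (H2) with

$$Q(e)=\frac p4(e_1^2+e_2^2)-\frac\kappa2(e_1+e_2)^2,$$

which is positive definite because $\kappa<p/4$.

### 5.2. From a Ridge to an Image

**Proposition 3** (realization). *Let $w$ satisfy (H1) and (H2), and suppose that $m\le0$ near $0$. For every sufficiently small $\delta$ with $1/\delta\in\mathbb N$, there are positive integers $s,M$ with the following property.*

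*Let $t$ be a sufficiently large multiple of $s$, and let $n=t/\delta$. For every integer $L\ge1$, there is an image of size $L(n+2t)\times(n+2t)\times\dots\times(n+2t)$ with at least*

$$\#\Big\{y\in(M\mathbb Z)^{2d-2}:\ |y|\le\frac t{2d},\ \ m(y/n)\ge-n^{-2}\Big\}\tag{5}$$

*maximal boxes. Each of these boxes has $P\le e^{-Ln^dD(q)}$ and contains the central box of size $L(n-2t)\times(n-2t)\times\dots\times(n-2t)$.*

*Proof.* We choose $\delta$ first, then integers $s$, $B$ and $M$ in this order, and finally we take $n$ large. The constants in $O(\delta)$ depend only on $p$, $d$ and $w$. Put $\theta=n^{d-2}$. For $x\in[-t,t]^{2d}$, let

$$R(x)=\prod_i[-a_i,\,n+b_i],\qquad W(x)=n^dw(x/n),\qquad\Gamma(y)=n\gamma(y/n).$$

For small $\delta$, (3) holds at every such $x/n$, and $\Gamma$ is $\frac14$-Lipschitz with $\Gamma(0)=0$. The second derivatives of $W$ are $O(\theta)$.

We construct an image on $\Omega=R(t,\dots,t)$ and stretch it by the factor $L$ at the end. We call $R(-t,\dots,-t)$ the *core*. For a box $R\subset\Omega$ with real coordinates, $\mu(R)$ denotes its black volume.

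**Step 1: decomposition.** The hyperplanes of the faces of the core cut $\Omega$ into $3^d$ cells $\Omega_I$, indexed by the admissible sets. The cell $\Omega_I$ lies beyond exactly the faces listed in $I$. It has $|I|$ *outward coordinates*, which range over $[-t,t]$, and its other sides have length $n-2t$. Thus

$$\mu(R(x))=\sum_I\mu_I(x_I),$$

where $\mu_I(x_I)$ is the black volume of the part of $\Omega_I$ whose outward coordinates are at most $x_I$.

By (H1), $W$ has a decomposition of the same form:

$$W(x)=\sum_IU_I(x_I),\qquad U_I(x_I)=\int_{\prod_{j\in I}[-t,x_j]}\partial_IW .$$

Here the variables outside $I$ are frozen at $-t$, and $U_\emptyset=W(-t,\dots,-t)$. Each $U_I$ is an alternating sum of $2^{|I|}$ values of $W$, so its second derivatives are $O(\theta)$.

**Step 2: the outer cells.** Let $M$ be a multiple of $s$, and put

$$\Lambda=s\mathbb Z\cap[-t,t],\qquad Z=M\mathbb Z\cap\Big[-\frac t{2d},\frac t{2d}\Big].$$

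For $I\neq\emptyset$, define $\tilde U_I=\lfloor U_I\rfloor$ on $\Lambda^I$. When $I$ consists of a single variable of $y$, add to $\tilde U_I$ the *bonus* $2B\theta\,\mathbf 1_Z$. In all cases $\tilde U_I$ vanishes when one of its arguments is $-t$.

The grid $\Lambda^I$ cuts $\Omega_I$ into blocks of $s^{|I|}(n-2t)^{d-|I|}$ pixels. We give each block a number of black pixels equal to the mixed difference of $\tilde U_I$ over its grid cube. This number is

$$s^{|I|}n^{d-|I|}\big(\partial_Iw(0)+O(\delta)\big),$$

up to a rounding error of at most $2^d$ and, when $|I|=1$, a bonus term of at most $2Bn^{d-2}$. By (H1), it lies between zero and the size of the block, provided that $\delta$ is small, $s$ is large, and $n$ is large in terms of $B$.

Within a block, we blacken the pixels in decreasing order of the sum of their outward coordinates. The indicator of black is then nondecreasing in each outward coordinate. Hence a part of the block defined by upper bounds on these coordinates has at most the black density of the whole block.

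Summing over blocks, we find that $\mu_I=\tilde U_I$ on $\Lambda^I$, and that $\mu_I$ is everywhere at most the multilinear interpolation of $\tilde U_I$.

**Step 3: the core.** We give the core $T=\lfloor U_\emptyset\rfloor-(4d-5)B\theta$ black pixels. Its black density is then $q+O(\delta)$.

To place these pixels, let $n'=n-2t$ and sort the pixels of the core by the sum of their indices modulo $n'$. Blacken $j=\lfloor T/n'^{\,d-1}\rfloor$ evenly spaced classes, namely $\lfloor in'/j\rfloor$ for $0\le i<j$. Put the remaining black pixels in one further class. Every axis-parallel segment of length $z$ in the core then has black length

$$(q+O(\delta))z+O(1).\tag{6}$$

Interpolation changes each $U_I$ by $O(s^2\theta)$, and the $2d-2$ bonuses total at most $(4d-4)B\theta$. So there is a constant $C_2$, independent of $B$, $M$ and $n$, such that

$$\mu(R(x))\le W(x)+(C_2+B)\theta\quad\text{for all }x,\tag{7}$$

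$$\mu(R(x))\le W(x)+(C_2-B)\theta\quad\text{if }\operatorname{dist}(y,Z^{2d-2})\ge s,\tag{8}$$

$$\mu(R(x))\ge W(x)+B\theta-3^d\quad\text{if }x\in\Lambda^{2d}\text{ and }y\in Z^{2d-2}.\tag{9}$$

We now fix $B$ and $M$ so that

$$B>\max(C_2,\ 3^d+2+C_1s^2),\qquad M>3C_3+2s,\qquad\text{where } C_3=\sqrt{(C_2+B)/c_1}.$$

**Step 4: the good boxes.** For a real box $R\subset\Omega$ of volume at least $v_0n^d$, put

$$F(R)=\mu(R)-n^dg(|R|/n^d).$$

Call $R$ *good* if $F(R)$ is defined and nonnegative. For a box containing the core,

$$F(R(x))=\mu(R(x))-W(x)+n^dG(x/n).$$

Since $m\le0$, inequalities (3), (7) and (8) show that a good $R(x)$ satisfies

$$\operatorname{dist}(y,Z^{2d-2})<s,\qquad|e-\Gamma(y)|\le C_3.\tag{10}$$

In particular $|y|\le t/(2d)+s$. The two remaining variables satisfy

$$|a_d|,|b_1|\le|e|+(d-1)|y|\le t/2+ds+C_3<t.$$

So no coordinate of $x$ equals $-t$.

We claim that every good box $R$ contains the core. The outer cells have volume $O(\delta)n^d$, so (6) gives $\mu(R)=q|R|+O(\delta)n^d$. With $u=|R|/n^d$, goodness implies $g(u)-qu\le O(\delta)$. The function $g(u)-qu$ is continuous and positive on $[v_0,1)$. Hence $u=1+o(1)$ as $\delta\to0$, and every side of $R$ has length $(1+o(1))n$.

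Suppose that a face of $R$ lies strictly on the inner side of the corresponding face of the core. Push it outward until it reaches the hyperplane of that face. During this motion its hyperplane crosses the core, so by (6) the black volume grows at rate $(q+o(1))n^{d-1}$. The term $n^dg(|R|/n^d)$ grows at rate $(\lambda+o(1))n^{d-1}$. Since $\lambda<q$, the value of $F$ increases when $\delta$ is small.

After pushing all such faces, we obtain a good box $R(x)$ with a coordinate equal to $-t$. This is impossible, and the claim follows.

**Step 5: nested good boxes.** By (10), the vector $y$ of a good box is within $s$ of a unique point of $Z^{2d-2}$. We call this point the *label* of the box.

Let $R(x)\subset R(x')$ be good. All coordinates of $x'-x$ are nonnegative, so

$$|y'-y|\le|e'-e|\le\tfrac14|y'-y|+2C_3.$$

Thus $|y'-y|\le3C_3$. By the choice of $M$, **nested good boxes have the same label.**

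**Step 6: counting.** Replace every pixel by $L$ copies along the first axis. A box of pixels in the new image corresponds to a real box $R\subset\Omega$, with $l=L|R|$ and $k=L\mu(R)$. Put $V=Ln^d$. By (1), every box of pixels with $P\le\alpha_V$ is good.

Let $y$ be counted in (5), and choose $e\in(s\mathbb Z)^2$ within $s$ of $\Gamma(y)$. The resulting $x$ lies in $\Lambda^{2d}$. By (3) and (9),

$$F(R(x))\ge(B-1-C_1s^2)\theta-3^d\ge1.$$

By (2), this box has $P\le\alpha_V$, and its label is $y$.

Among the boxes of pixels with $P\le\alpha_V$ and label $y$, keep those of least $P$, and let $A$ be one of these with largest volume. Any box that is nested with $A$ and has $P\le P(A)$ is good, and it has label $y$ by Step 5. By the choice of $A$, it therefore has $P=P(A)$ and is no larger than $A$. So $A$ is maximal. Different labels give different boxes. ∎

### 5.3. Rectangles

In the plane, $y=(a_1,b_2)$ is the position of one corner of the rectangle. The whole profile can therefore be cancelled by changing the density near that corner.

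**Theorem 3** (many almost identical rectangles). *For $p\in(0,1)$ and $\eta>0$, there are $c>0$ and $h_0$, depending on $p$ and $\eta$, with the following property. Whenever $N\ge h\ge h_0$, some $N\times N$ image has a family of at least $ch^2$ maximal rectangles such that*

1. *each has height at most $h$ and satisfies $P\le e^{-cNh}$;*
2. *their common intersection contains a fraction at least $1-\eta$ of their union.*

*Proof.* Let $m_0$ be the profile of the function $w_0$ in (4), and put $w=w_0-m_0(a_1,b_2)$. The set $\{a_1,b_2\}$ is admissible and $m_0=O(|y|^3)$, so $w$ still satisfies (H1) and (H2). Its profile is identically zero.

Apply Proposition 3 with $\delta$ so small that $((1-2\delta)/(1+2\delta))^2\ge1-\eta$. Take the largest multiple $t$ of $s$ with $n+2t\le h$, and take $L=\lfloor N/h\rfloor$. The count (5) is at least $ch^2$, and $Ln^2D(q)\ge cNh$. Complete the image with white pixels. ∎

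**Corollary 1** (sharp orders). *For $N$ large and $1\le h\le N$, the largest possible number of maximal $\varepsilon$-meaningful rectangles of height at most $h$ through one pixel lies between $ch^2$ and $h(h+1)/2$. The largest possible total number of maximal $\varepsilon$-meaningful rectangles lies between $cN^2$ and $72N^2$.*

*Proof.* Combine Theorems 2 and 3, noting that $N^4e^{-cN}\to0$. For $h<h_0$, a single black row on a white background gives the lower bound. ∎

*Remark.* For $h=N$, the rectangles of Theorem 3 have $NF\le N^4e^{-cN^2}$. No polynomially small choice of $\varepsilon$ removes them. Nor does the example rely on the convention for ties in Definition 2, since good rectangles with different labels are never nested.

### 5.4. Boxes

In dimension three, a corner has three coordinates while $y$ has four, so the same cancellation is not available. A partial cancellation is enough to show that the linear bound in Theorem 2 does not extend.

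**Theorem 4** (more boxes than voxels). *For $N$ large, some $N\times N\times N$ image has at least $cN^{10/3}$ maximal $\varepsilon$-meaningful boxes with a voxel in common.*

*Proof.* Put $z_i=a_i-\sum_{j\ne i}b_j$, which involves an admissible set of variables, and let

$$w=w_0-\sum_{i=1}^3\big(\beta_4z_i^4+\beta_5z_i^5+\beta_6z_i^6\big).$$

Conditions (H1) and (H2) hold for all coefficients $\beta_j$.

Let $r_i=a_i+b_i-(e_1+e_2)/3$, so that $r_1+r_2+r_3=0$. Since $z_i=a_i+b_i-e_2$, the function $G$ depends only on $(r,e)$, and it is symmetric in $r$. For fixed small $r$, let $\tilde\gamma(r)$ be its maximizer in $e$ near $0$, and let $\tilde m(r)$ be the maximum. Both are smooth and symmetric, and $\tilde\gamma(r)=O(|r|^2)$.

When $e=O(|r|^2)$, we have $v-1=O(|r|^2)$ and $z_i=r_i+O(|r|^2)$. This has two consequences. First, $\tilde m(r)=O(|r|^4)$. Second, increasing $\beta_j$ by $\beta$ changes $\tilde m$ by

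$$-\beta\sum_ir_i^j+O(|r|^{j+1}),$$

as one sees by evaluating the old and the new function at both maximizers.

On the plane $\sum r_i=0$, the symmetric polynomials are generated by the elementary ones of degrees 2 and 3. So every symmetric form of degree 4 or 5 is a multiple of $\sum r_i^4$ or $\sum r_i^5$, respectively. We can thus choose $\beta_4$, and then $\beta_5$, so that $\tilde m=O(|r|^6)$. Taking $\beta_6$ large gives

$$-C|r|^6\le\tilde m(r)\le0$$

near $0$. Hence $G\le0$ near $0$, and so $m\le0$.

Now write $r=r(y,e)$, a linear function. For small $y$, the implicit function theorem gives a small solution of $e=\tilde\gamma(r(y,e))$. At this solution $r=r(y,0)+O(|r|^2)$. Therefore $m(y)\ge-C|r(y,0)|^6$, where

$$r(y,0)=(a_1-b_2-b_3,\ \ a_2+b_2,\ \ b_3-a_1-a_2).$$

For large $n$, a point $y\in(M\mathbb Z)^4$ is thus counted in (5) as soon as

$$|b_2|,|b_3|\le t/24,\qquad|a_1-b_2-b_3|,\ |a_2+b_2|\le cn^{2/3}.$$

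There are at least $c'n^2\cdot n^{4/3}$ such points. Apply Proposition 3 with $L=1$ and the largest permitted $t$ for which $n+2t\le N$. Complete the image with white voxels. ∎

## 6. Squares and Convex Sets

### 6.1. Squares

Two squares with the same lower left pixel are nested, so there are at most $N^2$ maximal squares. Up to a constant factor, nothing better is true.

**Theorem 5** (the cross). *For $N$ large, some $N\times N$ image has at least $cN^2$ maximal $\varepsilon$-meaningful squares with a pixel in common.*

*Proof.* Let $n=\lfloor pN/12\rfloor$, and blacken the $n$ middle rows and the $n$ middle columns. A square of side $n+t$, with $t\ge0$, has at least $t^2$ white pixels. Equality holds if it contains the central $n\times n$ square. Let $t_*$ be the largest minimizer of

$$f(t)=P\big((n+t)^2-t^2,\ (n+t)^2\big),\qquad0\le t\le N-n.$$

Squares of side less than $n$ have $P>p^{n^2}=f(0)$. So every square of side $n+t_*$ containing the central square minimizes $P$, and every larger square has strictly larger $P$. These minimizers are maximal. They are meaningful because $f(t_*)\le p^{n^2}$.

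If $n+t\ge4n/p$, then $(n+t)^2-t^2\le p(n+t)^2/2$, and Chebyshev's inequality gives $f(t)\ge1/2$. Hence $t_*<N/3$, and all $(t_*+1)^2$ positions fit in the image.

It remains to bound $t_*$ from below. As $\tau\downarrow0$,

$$(1+\tau)^2D\Big(1-\frac{\tau^2}{(1+\tau)^2}\Big)=(1+2\tau+o(\tau))\ln\frac1p.$$

Fix a small $\tau>0$, and then $c>0$, so that the left side exceeds $(1+c)^2\ln(1/p)$. For large $n$ and every $t\le cn$, Hoeffding's inequality gives

$$f(\lfloor\tau n\rfloor)<p^{(1+c)^2n^2}\le f(t).$$

Therefore $t_*>cn$. ∎

### 6.2. Convex Sets

We now identify pixels with lattice points. A set is *convex* if it contains all the lattice points of its convex hull. An $N\times N$ image has at most $\exp(CN^{2/3})$ convex subsets (see Bárány, 1995). In the worst case, maximality can improve only the constant in this exponent. Our example starts from a polygon of the kind used by Jarník (1926).

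**Theorem 6** (convex sets). *For $N$ large, some $N\times N$ image has at least $\exp(cN^{2/3})$ maximal $\varepsilon$-meaningful convex sets with a pixel in common.*

*Proof.* Let $r=\lfloor(N/3)^{1/3}\rfloor$. Let $u_1,\dots,u_m$ be the primitive vectors in $\{1,\dots,r\}^2$, so that $m\ge cN^{2/3}$. The Minkowski sum of the segments $[0,2u_i]$ has width and height at most $2r^3$, so it fits in the image. It has $2m$ edges, each containing exactly three lattice points. Its area is

$$4\sum_{i<j}|\det(u_i,u_j)|\ge2m(m-1).$$

By Pick's formula, its set $K$ of lattice points has at least this many elements.

Mark every other edge. The $m$ marked edges are pairwise disjoint. Colour $K$ black, except for the midpoints of the marked edges, and colour all remaining pixels white.

Choose one endpoint of each marked edge, and remove it from $K$ together with the midpoint of that edge. The remaining set $A$ is convex: each endpoint is an extreme point, and the midpoint becomes extreme once the endpoint is removed. Also, $A$ is entirely black, with $l=|K|-2m\ge m^2$ pixels. So $P(A)=p^l\le e^{-cN^{4/3}}$. Hence $A$ is meaningful, and no subset of $A$ has smaller $P$.

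Let $B\supsetneq A$ be convex, with $j$ additional black pixels. If $j=0$, then $P(B)>P(A)$. Otherwise these $j\le m$ pixels are removed endpoints, and convexity forces $j$ white midpoints into $B$. For $N$ large,

$$P(B)\ge P(l+j,\,l+2j)\ge\binom{l+2j}{j}p^{l+j}(1-p)^j\ge p^l\Big(\frac{lp(1-p)}m\Big)^j>p^l.$$

Thus all $2^m$ choices give maximal sets. They all contain the interior lattice points of the polygon. ∎

## 7. Conclusion

On a line, maximality both limits the number of detections and separates them. For rectangles the first property survives, in the form of a bound linear in the covered area. The second fails: a number of detections proportional to the number of pixels can describe almost the same region. For convex sets and for three-dimensional boxes, the linear bound fails as well. For these families, a rule that guarantees bounded overlap must compare events that are not nested, as the exclusion principle does.

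These are worst-case statements. The constants have not been optimized, and we make no claim about typical natural images. The exact exponent for boxes in dimension three, which lies between $10/3$ and $4$, remains open.

## A. Appendix: Proof of Proposition 1

### A.1. Reduction to a Variance Inequality

For real $0<k\le l$, extend $P$ by $P(k,l)=\Pr(T\le p)$, where $T$ has the Beta law with parameters $a=k$ and $b=l-k+1\ge1$. Put $S=\ln(T/(1-T))$. Write $E_c$ and $\operatorname{Var}_c$ for expectation and variance conditional on $T\le p$. Then

$$\partial_k\ln P=E_cS-ES<0.$$

Let $l_0=\ln\alpha/\ln p$. As $k$ goes from $0$ to $l$, $P(k,l)$ decreases from $1$ to $p^l$. So for $l\ge l_0$, the equation $P(\varphi(l),l)=\alpha$ defines a smooth function with $\varphi(l_0)=l_0$. Put $\varphi(l)=l$ for $l<l_0$. It remains to prove that $\varphi'\le1$ and $\varphi''\le0$ on $(l_0,\infty)$.

Fix $l>l_0$ and $k=\varphi(l)$. Let $\nu=\varphi'(l)$ and $f=\nu\ln T+(1-\nu)\ln(1-T)$. Differentiating $\ln P(\varphi(l),l)$ once and twice gives

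$$E_cf=Ef,\qquad\varphi''(l)\,(ES-E_cS)=\operatorname{Var}_cf-\operatorname{Var}f.\tag{11}$$

Put $n=a+b$, $r=a/n$, $\Delta=r-p$ and $z=\Delta\sqrt n$. Let

$$C_p=\frac1p+\frac1{\sqrt{1-p}}+2,\qquad z_0=3C_p+2.$$

We claim that $z>z_0$, for all $l>l_0$, once $\alpha$ is small enough. Since $n>l_0$, we have $n\to\infty$ as $\alpha\to0$. If $z\le z_0$, then

$$\alpha\ge P(np+z_0\sqrt n,\ n-1).$$

By asymptotic normality of the Beta law, the right side tends to $1-\Phi(z_0/\sqrt{p(1-p)})>0$. This proves the claim and defines $\alpha_*$.

### A.2. Comparison of the Variances

Let $t=e^s/(1+e^s)$. The density of $S$ is proportional to $e^{-H(s)}$, where $H=-a\ln t-b\ln(1-t)$. As functions of $s$,

$$H'=n(t-r),\qquad H''=nt(1-t),\qquad f'=\nu-t,\qquad f=-H/n+(\nu-r)s.$$

Let $s_p=\ln(p/(1-p))$. On $s\le s_p$ we have $H'\le-n\Delta$. So, conditionally on $T\le p$, the variable $X=s_p-S$ is stochastically dominated by an exponential variable of mean $1/(n\Delta)=\Delta/z^2$.

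*The slope.* Let $s_r$ be the minimizer of $H$. Convexity and integration by parts give

$$EH-H(s_r)\le E[H'(S)(S-s_r)]=1.$$

Also $E_cH\ge H(s_p)=H(s_r)+nD(r)$. The first identity in (11) and Pinsker's inequality $D(r)\ge2\Delta^2$ now give

$$(r-\nu)(ES-E_cS)=\frac{E_cH-EH}n\ge D(r)-\frac1n\ge\Delta^2.$$

The digamma function satisfies $\ln x-1/x\le\psi(x)\le\ln x$, and $ES=\psi(a)-\psi(b)$. Hence

$$ES-E_cS\le\ln\frac rp+\ln\frac{1-p}{1-r}+\frac1b+\frac\Delta{z^2}\le\frac{C_p\Delta}{\sqrt{1-r}}.$$

In the last step we used $\ln(r/p)\le\Delta/p$, the inequality $\ln x\le(x-1)/\sqrt x$ for $x\ge1$, and $1/b\le1/\sqrt b=\Delta/(z\sqrt{1-r})$. It follows that

$$r-\nu\ge\frac{\Delta\sqrt{1-r}}{C_p}.\tag{12}$$

In particular $\varphi'(l)=\nu<1$.

*The unconditional variance.* Integration by parts gives $\operatorname{Cov}(f,H')=Ef'=\nu-r$ and $\operatorname{Var}H'=EH''\le n(1-r)$. By the Cauchy–Schwarz inequality and (12),

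$$\sqrt{n\operatorname{Var}f}\ge\frac{r-\nu}{\sqrt{1-r}}\ge\max\Big(\frac\Delta{C_p},\ r-\nu\Big).\tag{13}$$

*The conditional variance.* Since $|f''|\le1/4$, we have $|f(S)-f(s_p)|\le|\nu-p|X+X^2/8$. Using the exponential domination of $X$ and $|\nu-p|\le\Delta+(r-\nu)$, we get

$$\sqrt{\operatorname{Var}_cf}\le\frac{2|\nu-p|}{n\Delta}+\frac1{(n\Delta)^2}\le\frac{3\Delta+2(r-\nu)}{z\sqrt n}.$$

By (13), this is at most $(z_0/z)\sqrt{\operatorname{Var}f}<\sqrt{\operatorname{Var}f}$. The second identity in (11) gives $\varphi''(l)<0$. ∎
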